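# Many Average Partial Effects under Zipf's Law: The Limits of Text Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the average partial effects (APEs) of words can be estimated in a Logit text regression with an unbounded vocabulary, non-sparse coefficients and cluster sampling. For a word that appears in a fraction $\pi_k$ of $n$ documents, the minimax rate is $(n\pi_k)^{-1/2}+\rho_n$, where $n\rho_n$ measures the number of distinct words in the corpus. Under Zipf's law with exponent $a>1$ we have $\rho_n\asymp n^{-(1-1/a)}$, so root-$n$ estimation is possible if and only if $a\ge2$. Unlimited unlabeled text does not improve the exponent. The loss is confined to a factor common to all words, and signs and rankings admit simultaneous inference at the parametric rate for every $a>1$. If the effects of the rarest words are draws from a common unknown law, replacing those words by slightly more frequent ones restores the parametric rate for the APEs themselves.

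## 1. Introduction

A Logit text regression explains an attribute of a document by its word counts, and its findings are often reported as one APE per word. Chiang (2018) showed how to make simultaneous, cluster-robust inference on these APEs when few words matter. That theory leaves out a basic feature of text: most words are rare, and new ones keep arriving as the corpus grows. This paper asks what can be learned when that feature is taken at face value and every word may matter.

The answer is governed by the growth of the vocabulary. We find the minimax rate, with no logarithmic gap, for a general profile of word frequencies. Table 1 gives the results when the $j$-th most frequent word has frequency of order $j^{-a}$.

**Table 1.** Rates for a word of frequency $\pi_k$ under Zipf's law, $a>1$.

| Target and setting | Rate | Theorem |
|---|---|---|
| APE, arbitrary effects | $(n\pi_k)^{-1/2}+n^{-(1-1/a)}$, optimal | 5.1, 5.2 |
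| APE of a frequent word, law of the text known | exponent unchanged | 5.2 |
| APE, exchangeable effects of rare words | $(n\pi_k)^{-1/2}$ | 5.3 |
| Tests of sign and rank, arbitrary effects | $(n\pi_k)^{-1/2}$ | 5.1, 5.4 |

## 2. Motivation: Rare Words in Text Regression

Wu (2018) regresses the gender of the subject of a forum post on the counts of about 10,000 common words and ranks the words by APE. Chiang (2018) revisits these data, with 46,502 posts in 31,739 threads, and tests whether three of the APEs vanish.

Two assumptions behind that test sit badly with text. First, second moments bounded below and fourth moments bounded above force every word to occur in a non-vanishing share of documents. Second, the number of relevant words must be $o(\sqrt n)$. Under Zipf's law (Zipf, 1949), about $n^{1/a}$ distinct words are observed, and this is $o(\sqrt n)$ only if $a>2$. For English, Gerlach and Altmann (2013) report an exponent near 1 for common words and near 1.8 for rare ones.

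One might hope that rare words cannot matter much for the APE of a common word. However,
$$\alpha_k=\beta_kS,\qquad S=\mathrm E[\Lambda'(X'\beta)],$$
where $\Lambda$ is the logistic function. To learn $\beta_k$ we may discard documents that contain rare words. To learn $S$ we may not, because $S$ averages over those documents too.

## 3. Background and Literature Review

### 3.1. Contributions

The main contribution is the minimax rate in Theorems 5.1 and 5.2. The upper bound needs neither sparsity nor an eigenvalue condition. The lower bounds show that two devices which help with a single discrete covariate fail once words co-occur: polynomial approximation gains no logarithm, and knowing the covariate distribution gains no power of $n$. Theorem 5.3 then gives a condition on rare words that removes the barrier. To our knowledge these results are new.

### 3.2. Relations to the Literature

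Chiang (2018) builds on Belloni, Chernozhukov, Chetverikov and Wei (2018). Hirshberg and Wager (2018) treat a single APE, also under sparsity. Cai and Guo (2017) and Bradic, Chernozhukov, Newey and Zhu (2019) prove lower bounds for sparse and approximately sparse linear models, using designs unlike word counts. Kong and Valiant (2018) study explained variance without sparsity.

The closest work is Zeng, Balakrishnan, Han and Kennedy (2024). They study treatment effects with one covariate taking $d$ values, the analogue of one-word documents. Apart from the root-$n$ term, they obtain the upper bound $d/n$ and the lower bound $d/(n\log n)$. With a known covariate distribution they reach $\sqrt d/n$ for a variance-weighted effect. For functionals such as entropy, the factor $\log n$ can in fact be gained (Wu and Yang, 2016). Theorem 5.2 excludes both kinds of gain for text. It does not settle the gap in their model.

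Our upper bounds require removing the bias caused by nearly $n$ estimated coefficients. The jackknife handles dimension up to about $n^{2/3}$ (Lin, Su, Mou, Ding and Wainwright, 2024). Higher-order corrections are given by Chang and Kuchibhotla (2026) for smooth functionals of a mean. For fixed effects they are given by Bonhomme, Jochmans and Weidner (2024) and Beyhum, Dhaene, Pakel and Weidner (2026). We use complex random weights. This is a tool here, and Appendix A proves the version we need.

Several ideas are borrowed. Complex noise as a debiasing device is due to Stefanski (1989) and Novick and Stefanski (2002). Our trimming is in the spirit of Crump, Hotz, Imbens and Mitnik (2009). Our first estimator of $S$ is the usual first-order estimator of an expected conditional variance (Robins, Li, Tchetgen Tchetgen and van der Vaart, 2008). Letting rare words stand in for rarer ones goes back to Good (1953) and Baayen and Sproat (1996). The comparison of planted and uniform models in Appendix C.2 is familiar from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008).

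### 3.3. Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $A^+$ for the pseudoinverse, $e_k$ for the $k$-th unit vector and $\mathrm i$ for the imaginary unit. Transposition never includes conjugation. Positive constants $c,C,c_0,n_0,\dots$ depend only on the fixed quantities $B,\bar n,\kappa,L,a$ introduced below, and $c,C$ may vary between lines. Distributions may depend on $n$. All results are for $n\ge n_0$.

### 3.4. Outline

Section 4 describes the algorithms and Section 5 states the main theorems. Section 6 treats the ingredients of the estimator, and Section 7 concludes. Proofs are in the appendices.

## 4. An Overview

We observe $n$ documents in $G$ clusters of non-random sizes at most $\bar n$. Document $i$ belongs to cluster $g(i)$. It has an outcome $Y_i\in[0,1]$ and a finitely supported vector $X_i$ of counts of the words $1,2,\dots$. An intercept is a word present once in every document. Each $X_i$ has the law of a generic document $X$, and $\pi_j$ is the probability that $X$ contains word $j$.

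Besides $\alpha_k$ we use its corpus version
$$\bar\alpha_k=\beta_k\bar S,\qquad \bar S=\frac1n\sum_{i=1}^n\Lambda'(X_i'\beta).$$

### 4.1. Estimation and Inference Procedures

The procedures use a bound $B$ on $|X'\beta|$ and a tuning parameter
$$(\log n)^{-8}\le h\le c_0/\log n,$$
where $c_0$ is a small constant.

The *leverage* of document $i$ within a set $\mathcal S$ is $X_i'(\sum_{l\in\mathcal S}X_lX_l')^+X_i$. Starting from the whole corpus, repeatedly delete a document whose current leverage exceeds $h$. Call what remains the *core* $\mathcal C$, and put
$$Q=\sum_{i\in\mathcal C}X_iX_i',\qquad s(v)=\sup\{v'b:b'Qb\le1\},\qquad s_k=s(e_k).$$
Thus $s(v)$ is the least squares standard error on the core under unit noise. It is finite exactly when $v$ lies in the span of the core.

Set $m=\Lambda'(2B+2)$, $r=m/8$, $R=64/m$ and $\omega=1/(1+4R^{-2})$. A *multiplier* $\xi$ equals $1$ with probability $\omega$. Otherwise it equals $Re^{\mathrm i\vartheta}$, where $\vartheta\in[0,2\pi)$ has density $(2\pi)^{-1}\{1-\frac12\sum_{j\ge2}R^{2-j}\cos j\vartheta\}$. Since $1-\omega=4\omega/R^2$,
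$$\mathrm E\xi=\omega,\qquad \mathrm E\xi^j=0\quad(j\ge2),\qquad \mathrm E|\xi-1|\le m/8.\tag{4.1}$$

Let $\tau(u)=u$ for $|u|\le1$ and $\tau(u)=\operatorname{sign}(u)\{1+\tanh(|u|-1)\}$ otherwise. For complex $u$, define
$$\Pi u=(B+1)\,\tau\Big(\frac{\operatorname{Re}u}{B+1}\Big)+\mathrm i\,r\,\tau\Big(\frac{\operatorname{Im}u}{r}\Big).$$
Then $\Pi u=u$ when $|\operatorname{Re}u|\le B+1$ and $|\operatorname{Im}u|\le r$. The estimating equation is
$$\sum_{i\in\mathcal C}X_i\Big[\xi_{g(i)}\{\Lambda(\Pi X_i'b)-Y_i\}+m\{X_i'b-\Pi X_i'b\}\Big]=0.\tag{4.2}$$

**Algorithm 4.1 (Arbitrary effects).**

1. Compute the core and set $M=\lceil1/h\rceil$.
2. For $l=1,\dots,M$, draw independent multipliers $\xi_1,\dots,\xi_G$. If $\sum_{\mathcal C}|\xi_{g(i)}-1|X_iX_i'\preceq(m/2)Q$, let $b^l$ be the root of (4.2) in the complex span of the core. Otherwise let $b^l=0$. Put $\hat\beta=M^{-1}\sum_l\operatorname{Re}b^l$.
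3. Fit a pooled Logit to all $n$ documents subject to $\max_i|X_i'b|\le B$. With its fitted probabilities $\hat p_i$, put $\hat S=n^{-1}\sum_i(Y_i-2Y_i\hat p_i+\hat p_i^2)$.
4. Report $\hat\alpha_k=\hat\beta_k\hat S$.

**Remark 4.1.** The root in step 2 is unique and is computed by a contraction. Averaging over a multiplier that satisfies (4.1) erases every term of second or higher order in a single cluster. Those terms are the source of bias.

Let $N_j$ be the number of documents containing word $j$, and let $t=\lceil(\log n)/h\rceil$. Call word $j$ *rare* if $N_j<t$, and a *donor* if $t\le N_j\le t\log n$. Let $I_0$ be the set of documents without rare words.

**Algorithm 4.2 (Exchangeable effects).**

1. Go through the documents in order. In each, replace every rare word, keeping its count, by a least-used donor not currently in that document. If there is no such donor, delete the word. Call the resulting documents $Z_i$.
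2. Report $\tilde\alpha_k=\hat\beta_k\tilde S$, where $\tilde S=(nM)^{-1}\sum_{l,i}\operatorname{Re}\Lambda'(\Pi Z_i'b^l)$.

For inference, let $H=\sum_{\mathcal C}\Lambda'(X_i'\beta)X_iX_i'$ and
$$\varphi_g(v)=v'H^+\sum_{i\in g\cap\mathcal C}X_i\{Y_i-\Lambda(X_i'\beta)\}.$$
Let $\sigma^2(v)$ be the variance of $\sum_g\varphi_g(v)$ given the documents and $\beta$. Define $\hat\varphi_g$ by putting $\hat\beta$ in place of $\beta$, and let $\hat\sigma^2(v)=\sum_g\hat\varphi_g(v)^2$.

**Algorithm 4.3 (Multiplier cluster bootstrap).** The inputs are estimates $\hat\theta_k$, vectors $\hat v_k$ and a level $\gamma$.

1. For independent standard normal $\zeta_g$, let $c_\gamma$ be the conditional $(1-\gamma)$-quantile of $\max_k|\sum_g\zeta_g\hat\varphi_g(\hat v_k)|/\hat\sigma(\hat v_k)$.
2. Report the intervals $\hat\theta_k\pm c_\gamma\hat\sigma(\hat v_k)$.

For a contrast $v_k'\beta$, take $\hat\theta_k=v_k'\hat\beta$ and $\hat v_k=v_k$. For $\bar\alpha_k$, take $\hat\theta_k=\tilde\alpha_k$ and obtain $\hat v_k$ by putting $(\tilde S,\hat\beta)$ in place of $(\bar S,\beta)$ in
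$$v_k=\bar Se_k+\frac{\beta_k}n\sum_{i\in I_0}\Lambda''(X_i'\beta)X_i.\tag{4.3}$$

## 5. Main Theoretical Results

**Assumption 5.1 (Model).** Clusters are independent and $|X'\beta|\le B$ almost surely. Given the documents of its cluster, $Y_i$ has mean $\Lambda(X_i'\beta)$.

**Assumption 5.2 (Frequencies).** $\mathrm E\|X\|^2\le n$, and $\pi_j\le f_j$ for a given sequence $(f_j)$.

The rate is determined by
$$\rho_n=\sum_j\min(f_j,1/n).$$
When $f_j=\pi_j$, the expected number of distinct words in the corpus is of order $n\rho_n$. When $f_j\asymp j^{-a}$, we have $\rho_n\asymp n^{-(1-1/a)}$.

Fix $\kappa\in(0,1/3]$. Call word $k$ *regular* if its count is at most $1/\kappa$ and, for some $\theta\ge\rho_n\log^{11}n$,
$$\mathrm P\big\{\operatorname{Var}(\text{count of word }k\mid\text{all other counts})\ge\kappa\pi_k/\theta\big\}\ge\theta.$$

**Remark 5.1.** Regularity is an overlap condition on the word of interest alone. It allows the word to be confined to a vanishing share $\theta$ of contexts. The other words may be collinear, and their coefficients may be unbounded. Dependence within clusters is arbitrary.

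**Theorem 5.1 (Upper bound).** *Suppose that Assumptions 5.1 and 5.2 hold. Let $k$ be regular with $n\pi_k\ge C/h$, and let $1\le x\le5\log n$. With probability at least $1-Ce^{-x}$,*
$$|\hat\beta_k-\beta_k|\le C\sqrt{\frac{x}{n\pi_k}},\qquad|\hat\alpha_k-\alpha_k|\le C\Big\{\sqrt{\frac{x}{n\pi_k}}+|\beta_k|\rho_n\Big\}.$$
*Moreover $|\beta_k|\le2B$. With $x=3\log n$, the bounds hold for all such words at once with probability at least $1-C/n$.*

The proof is in Appendix C.1. With $h=c_0/\log n$, a word needs only $C\log n$ expected occurrences.

**Theorem 5.2 (Lower bounds).** *Let $B\ge2$. The following hold already for binary outcomes and clusters of size one.*

1. *Suppose that $\rho_n\log^{11}n\le1/2$ and $1/n\le\pi\le\min(f_k,1/2)$. Let $\mathcal P$ contain the distributions that satisfy Assumptions 5.1 and 5.2 and in which word $k$ is regular with $\pi_k=\pi$. Then*
$$\inf_{\check\alpha}\sup_{\mathrm P\in\mathcal P}\mathrm P\big(|\check\alpha-\alpha_k|\ge c\{(n\pi)^{-1/2}+\rho_n\}\big)\ge2/5,$$
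*where the infimum is over all estimators. Documents of at most five words suffice.*

2. *Let $f_j=j^{-a}$ with $a>1$, and let $\epsilon>0$. For all large $n$ there is a single law of $X$ with the following properties. It satisfies Assumption 5.2, documents have at most two words, and word 1 is regular with $\pi_1=1/2$. Even when this law is known,*
$$\inf_{\check\alpha}\ \sup_{\beta:\ \sup_j|\beta_j|\le1}\mathrm P\big(|\check\alpha-\alpha_1|\ge n^{-(1-1/a)-\epsilon}\big)\ge2/5.$$

The proofs are in Appendices C.2 and C.3.

**Remark 5.2.** Applying the theorem to midpoints shows that for $a<2$ no uniformly valid 95% interval for an APE has root-$n$ length. This holds even for a word that occurs in half of all documents. Part 1 uses large coefficients that cancel within documents. Part 2 shows that bounding the coefficients leaves the exponent unchanged.

The next assumption removes the barrier.

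**Assumption 5.3 (Exchangeable rare words).** Assumption 5.1 holds given $\beta$, and for some $a>1$ and $L\ge1$:

1. $\kappa j^{-a}\le\pi_j\le j^{-a}/\kappa$ for all $j$, and the counts in a document sum to at most $L$.
2. For every $J\ge1/\kappa$, $\mathrm E[XX'\mathbf 1\{X\text{ uses only words }1,\dots,J\}]\succeq\kappa\operatorname{diag}(\pi_1,\dots,\pi_J)$.
3. $\beta$ is independent of the documents and $|\beta_j|\le B/L$. The coefficients with $j\le n^{1/a}(\log n)^{-11}$ are arbitrary constants. The others are i.i.d. with an unknown law.

Here $\alpha_k$ is the APE at the realized $\beta$. Condition 2 scales with frequency, so it permits rare words. Condition 3 still leaves $n^{1/a-o(1)}$ coefficients free.

**Theorem 5.3 (The parametric rate restored).** *Suppose that Assumption 5.3 holds, $n\pi_k\ge t$ and $1\le x\le5\log n$. With probability at least $1-Ce^{-x}$,*
$$|\tilde\alpha_k-\alpha_k|\le C\sqrt{x/(n\pi_k)}.$$

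**Theorem 5.4 (Simultaneous inference).** *In each case below, conditionally on the documents and $\beta$, the simultaneous coverage of Algorithm 4.3 differs from $1-\gamma$ by at most $C(h\log^7n)^{1/6}$.*

1. *Assumption 5.1 holds. The targets are at most $n^2$ contrasts $v_k'\beta$, chosen from the documents alone, with $0<s(v_k)\le\sigma(v_k)/\kappa$.*
2. *Assumption 5.3 holds, and the documents and $\beta$ lie outside an exceptional set of probability $Cn^{-5}$. The targets are $\bar\alpha_k$ for any set of words with $n\pi_k\ge t$ and $\sigma^2(v_k)\ge\kappa/(n\pi_k)$, where $v_k$ is given by (4.3).*

The proofs are in Appendices C.4 and C.5. The coverage error tends to zero for $h=(\log n)^{-8}$.

**Remark 5.3.** Since $S>0$, the contrasts $e_k$ and $e_k-e_l$ determine the signs and the ranking of the APEs. Hypotheses such as the one tested by Chiang (2018) can therefore be tested with family-wise error control and without sparsity.

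## 6. Nuisance Parameters

### 6.1. The Core

Let $V$ be the rank of the matrix of all $n$ documents. Call a set *balanced* if every member has leverage at most $h$ within it. The first lemma depends on counts being integers.

**Lemma 6.1.** *For any $h\in(0,1)$ and any nonzero integer design, the core contains every balanced set, and*
$$n-|\mathcal C|\le V+\frac Vh\log\sum_i\|X_i\|^2.$$

**Lemma 6.2.** *Suppose that Assumptions 5.1 and 5.2 hold. Then $V\le C(n\rho_n+x)$ with probability at least $1-e^{-x}$. If $k$ is regular and $n\pi_k\ge C/h$, then $s_k^2\le C/(n\pi_k)$ with probability at least $1-Cn^{-5}$.*

### 6.2. Estimation of $\beta$ and $S$

**Theorem 6.1.** *Suppose that Assumption 5.1 holds and $1\le x\le5\log n$. For every corpus and every word with $s_k<\infty$, with conditional probability at least $1-Ce^{-x}$,*
$$|\hat\beta_k-\beta_k|\le Cs_k\sqrt x,\qquad|\hat S-\bar S|\le C\big(\sqrt{x/n}+V/n\big).$$

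Appendix B proves these three results.

**Remark 6.1.** At most $n$ words have $s_k<\infty$. By Theorem 6.1 and Hoeffding's inequality for $\bar S-S$, the intervals
$$\hat\alpha_k\pm C\big\{s_k\sqrt{\log n}+|\hat\beta_k|\big(\sqrt{(\log n)/n}+V/n\big)\big\}$$
cover all their population APEs with probability at least $1-C/n$. They require no knowledge of the frequencies or of $a$.

## 7. Conclusion

The APE of a common word inherits an error equal to the size of the vocabulary divided by the number of documents. Signs and rankings escape this error, and so does the APE when rare words are exchangeable with slightly more frequent ones.

The analysis assumes a bounded index and bounded cluster sizes. Asymptotically exact coverage is proved for corpus APEs, while the intervals for population APEs are conservative. We have not optimized the constants or evaluated the algorithms numerically.

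## Appendix A. Results under High-level Conditions

Throughout this appendix, Assumption 5.1 holds and we condition on the documents and $\beta$. Choose coordinates on the span of the core in which $Q=I$, and identify $\beta$ with the functional it defines on that span. Then $s(v)=\|v\|$ and $\|X_i\|^2\le h$ on the core. The matrix $\mathbf X$ of core documents has orthonormal columns, and $\|\beta\|\le B\sqrt n$. Put $\delta=\sqrt{h\log n}$.

Let $Z_1,\dots,Z_n$ be fixed vectors in the span, possibly zero, with $s(Z_i)^2\le h$ and $|Z_i'\beta|\le B$. We consider two kinds of target:

- $T(b)=v'b$ with $v$ in the span, and scale $s(T)=s(v)$.
- $T(b)=\sum_{i\in I}\Lambda'(\Pi Z_i'b)$, with scale $s(T)=\zeta|I|^{1/2}$, where $\zeta\ge1$ and $\sum_IZ_iZ_i'\preceq\zeta^2Q$.

Write $\hat T=M^{-1}\sum_l\operatorname{Re}T(b^l)$, and let $\nabla T$ be the gradient at $\beta$. Note that $\|\nabla T\|\le s(T)$.

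**Proposition A.1.**

1. *For $1\le x\le5\log n$, $|\hat T-T(\beta)|\le Cs(T)\sqrt x$ with probability at least $1-Ce^{-x}$.*
2. *With probability at least $1-Cn^{-4}$,*
$$\Big|\hat T-T(\beta)-\sum_g\varphi_g(\nabla T)\Big|\le Cs(T)\sqrt h\log n.$$

*Proof.* **Step 1: The root.** A *configuration* $w$ assigns to each cluster a complex number $\xi_g$ with $|\xi_g|\le R$ and outcomes $y_i\in[0,1]$. Let $\Psi_w(b)$ be the left side of (4.2), and let $A(w)=\sum_{\mathcal C}|\xi_{g(i)}-1|X_iX_i'$.

On the strip $|\operatorname{Im}u|\le\pi/2$, the functions $\Lambda,\Lambda',\Lambda''$ have modulus at most one. Hence $\Lambda'(\Pi u)$ is within $2r=m/4$ of a real number that is at least $m$. As a function of $u=X_i'b$, the bracket in (4.2) has real derivative
$$m+\{\Lambda'(\Pi u)-m\}D\Pi+(\xi_{g(i)}-1)\Lambda'(\Pi u)D\Pi,$$
where $D\Pi$ is diagonal with entries in $[0,1]$. Therefore
$$\operatorname{Re}\langle\Psi_w(b)-\Psi_w(b^*),b-b^*\rangle\ge(3m/4-\|A(w)\|)\|b-b^*\|^2.\tag{A.1}$$

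The map $\Psi_w$ is also $C$-Lipschitz. So if $\|A(w)\|\le m/2$, then $b\mapsto b-c\Psi_w(b)$ is a contraction and there is a unique root $b(w)$. Otherwise put $b(w)=0$. Since $\|\Psi_w(\beta)\|\le R\sqrt n$, in both cases
$$|T(b(w))-T(\beta)|\le C\sqrt n\,s(T).\tag{A.2}$$

Call $w$ *good* if $\|A(w)\|\le m/4$. By (4.1) and Fact 1 of Appendix D, this fails with probability at most $ne^{-c_1/h}$. Changing one cluster changes $A$ by $O(h)$, so the root still exists after such a change to a good configuration.

**Step 2: Stability.** Let $w$ be good. For each $g$, let $w^g$ agree with $w$ outside cluster $g$, where it takes arbitrary values $(\xi_g^*,y^*)$. Let $\Delta$ have columns $\Delta_g=b(w^g)-b(w)$. Then
$$\Psi_w(b(w^g))-\Psi_w(b(w))=\Psi_w(b(w^g))-\Psi_{w^g}(b(w^g))=\mathbf X'\Gamma_g,$$
where, with $p_{ig}=\Lambda(\Pi X_i'b(w^g))$,
$$\Gamma_{ig}=\mathbf 1\{i\in g\}\{\xi_g(p_{ig}-y_i)-\xi_g^*(p_{ig}-y_i^*)\}.$$
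The columns of $\Gamma$ have disjoint supports, so $\|\Gamma\|\le C$. By (A.1), $\|\Delta_g\|\le C\sqrt h$.

Let $\mathcal J$ be the real derivative of $\Psi_w$ at $b(w)$. It satisfies $\|\mathcal J^{-1}\|\le4/m$. Taylor's theorem gives, column by column,
$$\mathcal J\Delta=\mathbf X'(\Gamma-E),\qquad|E_{ig}|\le C|X_i'\Delta_g|^2.\tag{A.3}$$
The absolute column sums of $E$ are at most $Ch$, and its absolute row sums are at most $Ch\|\Delta\|^2$. Schur's test yields $\|E\|\le Ch\|\Delta\|$.

A real-linear map is the sum of a linear and a conjugate-linear map. Applied to columns, it therefore multiplies the spectral norm by at most twice its own norm. Thus $\|\Delta\|\le C+Ch\|\Delta\|$, and so
$$\|\Delta\|\le C,\qquad\|E\|\le Ch.\tag{A.4}$$

For a target of the second kind, expand each summand at $Z_i'b(w)$. The matrix $(Z_i'\Delta_g)_{i\in I,g}$ has norm at most $C\zeta$. The matrix of remainders has absolute column sums at most $C\zeta^2h$ and absolute row sums at most $Ch$, so its norm is at most $C\zeta h$. Summing over $I$ costs a factor $|I|^{1/2}$. For both kinds of target,
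$$\sum_g|T(b(w^g))-T(b(w))|^2\le Cs(T)^2.\tag{A.5}$$

**Step 3: Replacing outcomes by their means.** This is a Lindeberg argument. Let $w^{(j)}$ have random multipliers, the actual outcomes in clusters $1,\dots,j$, and the means $\Lambda(X_i'\beta)$ elsewhere. Put $b^{(j)}=b(w^{(j)})$.

Let $\mathcal Z$ consist of the core documents and the $Z_i$, so that $|\mathcal Z|\le2n$. Call $w$ *tame* if it is good and $\max_{z\in\mathcal Z}|z'(b(w)-\beta)|\le r/2$. Let $\eta_j$ be the probability that $w^{(j)}$ is not tame. Since $b^{(0)}=\beta$ for good multipliers, $\eta_0\le ne^{-c_1/h}$.

Condition on all coordinates except the $j$-th. These are shared by $w^{(j-1)}$ and $w^{(j)}$. Outside an event of probability at most $\eta_{j-1}$, some value of coordinate $j$ makes the configuration tame. By Step 2, every value $(\xi,y)$ of that coordinate then gives a root $b(\xi,y)$ in
$$U=\{b:\max_{z\in\mathcal Z}|z'(b-\beta)|<r\}.$$

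On $U$ the clipping is inactive, so $\Psi$ and $T$ are holomorphic. By the implicit function theorem and uniqueness of the root, $F(\xi,y)=T(b(\xi,y))$ is holomorphic in $|\xi|<R$ and continuous on $|\xi|\le R$. Hence (4.1) gives
$$\mathrm E_\xi F(\xi,y)=F(0,y)+\omega\,\partial_\xi F(0,y).$$
At $\xi=0$, neither the root $b_0$ nor the derivative $\mathcal J_0$ depends on $y$. Also
$$\partial_\xi b(0,y)=-\mathcal J_0^{-1}\sum_{i\in\mathcal C:\,g(i)=j}X_i\{\Lambda(X_i'b_0)-y_i\}.$$
So $\mathrm E_\xi F$ is affine in $y$, and replacing the outcomes by their means leaves its expectation unchanged. Telescoping and using (A.2),
$$|\mathrm ET(b^{(j)})-T(\beta)|\le C\sqrt n\,s(T)\Big(\eta_0+\sum_{j'<j}\eta_{j'}\Big).\tag{A.6}$$

**Step 4: Induction.** Take $c_2\le c_1/8$ and $c_0$ small. By (A.2), (A.5) and Lemma D.1, for every $j$ and $1\le x\le c_2/h$,
$$\mathrm P\big(|T(b^{(j)})-\mathrm ET(b^{(j)})|>Cs(T)\sqrt x\big)\le4e^{-x}.\tag{A.7}$$
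Decrease $c_2$ so that $C\sqrt{c_2}\le r/4$. Then choose $c_0$ so that $\bar\eta=9ne^{-c_2/h}\le n^{-100}$.

Suppose that $\eta_{j'}\le\bar\eta$ for all $j'<j$. For $z\in\mathcal Z$, (A.6) bounds the bias of $z'b^{(j)}$ by $r/4$. Using (A.7) with $x=c_2/h$ and a union bound,
$$\eta_j\le8ne^{-c_2/h}+ne^{-c_1/h}\le\bar\eta.$$
So this holds for all $j$, and the bias of $T(b^{(G)})$ is at most $n^{-90}s(T)$.

Each $b^l$ has the law of $b^{(G)}$. By (A.7), the variable $\{T(b^l)-T(\beta)\}/s(T)$, truncated at $C\sqrt{\log n}$, has bounded sub-Gaussian norm. So does the average of these variables over $l$. The truncation matters with probability at most $4Mn^{-60}$. This proves part 1.

**Step 5: Linearization.** By (A.7) and Fact 1, with probability at least $1-n^{-50}$ the configuration $w=w^{(G)}$ is tame and
$$\max_{z\in\mathcal Z}|z'(b(w)-\beta)|\le C\delta,\qquad\Big\|\sum_{\mathcal C}(\xi_{g(i)}-\omega)\Lambda'(X_i'\beta)X_iX_i'\Big\|\le C\delta.$$
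For such $w$ we have $\|\mathcal J-\omega H\|\le C\delta$. Also $H\succeq mI$. Define
$$\ell(w)=(\omega H)^{-1}\sum_{\mathcal C}\xi_{g(i)}X_i\{y_i-\Lambda(X_i'\beta)\}.$$
The increments $\ell(w^g)-\ell(w)$ form the matrix $(\omega H)^{-1}\mathbf X'\Gamma^0$, where $\Gamma^0$ is $\Gamma$ with $p_{ig}$ replaced by $\Lambda(X_i'\beta)$. Since $\|\Gamma-\Gamma^0\|\le C\delta$, (A.3) and (A.4) put this matrix within $C\delta$ of $\Delta$.

In the expansion that gave (A.5), the derivatives now equal $\Lambda''(Z_i'\beta)+O(\delta)$. Hence the squared increments of
$$T(b(w))-T(\beta)-\nabla T'\ell(w)$$
sum to at most $C\delta^2s(T)^2$. This variable is bounded by $C\sqrt n\,s(T)$, and its mean has modulus at most $n^{-90}s(T)$. Lemma D.1 with $x=5\log n$ bounds it by $Cs(T)\sqrt h\log n$ with probability at least $1-4n^{-5}$.

Finally, $\nabla T'\ell(w)=\sum_g(\xi_g/\omega)\varphi_g(\nabla T)$ and $\sum_g\varphi_g(\nabla T)^2\le Cs(T)^2$. Average the real parts over the $M$ draws and apply Hoeffding's inequality given the outcomes. With probability at least $1-n^{-4}$, the average is within $Cs(T)\sqrt{(\log n)/M}\le Cs(T)\delta$ of $\sum_g\varphi_g(\nabla T)$. This proves part 2. ∎

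**Corollary A.1.** *Consider at most $n^2$ targets $\theta_k$ and fixed vectors $v_k$ with $0<s(v_k)\le C\sigma_k$, where $\sigma_k=\sigma(v_k)$. Suppose that with probability at least $1-C/n$, for all $k$,*
$$\Big|\hat\theta_k-\theta_k-\sum_g\varphi_g(v_k)\Big|\le C\sigma_k\sqrt h\log n,\qquad s(\hat v_k-v_k)\le C\sigma_k\delta.$$
*Then Algorithm 4.3 has coverage error at most $C(h\log^7n)^{1/6}$.*

*Proof.* We may assume $h\log^7n\le1$. There are constants $a_{gk}\ge|\varphi_g(v_k)|/\sigma_k$ with $\sum_ga_{gk}^2\le C$ and $a_{gk}^2\le Ch$. The statements in the next two paragraphs hold for all $k,l$ with probability at least $1-C/n$.

By Proposition A.1, $\max_{\mathcal C}|X_i'(\hat\beta-\beta)|\le C\delta$. So the estimate of $H$ and every residual are within $C\delta$ of their true values. Hence $\sum_g\{\hat\varphi_g(\hat v_k)-\varphi_g(v_k)\}^2\le C\delta^2\sigma_k^2$. By Hoeffding's inequality, $\sum_g\varphi_g(v_k)\varphi_g(v_l)$ is within $C\delta\sigma_k\sigma_l$ of its mean, and $|\sum_g\varphi_g(v_k)|\le C\sigma_k\sqrt{\log n}$.

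It follows that the bootstrap correlations are within $C\delta$ of the true ones. Also, $\max_k|\hat\theta_k-\theta_k|/\hat\sigma(\hat v_k)$ is within $C\sqrt h\log n$ of $\max_k|\sum_g\varphi_g(v_k)|/\sigma_k$.

By Fact 4, the law of the studentized maximum and the bootstrap law are both within Kolmogorov distance $C(h\log^7n)^{1/6}$ of the law of one Gaussian maximum. That law is continuous and non-random, so comparing quantiles gives the claim. ∎

## Appendix B. Proofs for Results in Section 6

### B.1. Proof for Lemma 6.1

Leverage cannot increase when the set is enlarged. So no member of a balanced set is ever the first of that set to be deleted.

At each stage, write the remaining documents in a basis of the lattice they generate. This gives an integer matrix $U$ of full column rank. The positive integer $\Phi=\det(U'U)$ does not depend on the basis.

Initially, the product of the nonzero eigenvalues of $\sum_iX_iX_i'$ equals $\Phi$ times the Gram determinant of the basis, which is a positive integer. Thus $\Phi\le(\sum_i\|X_i\|^2)^V$.

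A document with leverage one lies outside the span of the others, so it generates a direct summand of the lattice. Deleting it leaves $\Phi$ unchanged and lowers the rank. This happens at most $V$ times.

Deleting a document with leverage $\lambda\in(h,1)$ multiplies the determinant by $1-\lambda\le e^{-h}$. Passing to a basis of the new lattice then divides it by the square of a positive integer. Since $\Phi\ge1$ throughout, the bound follows. ∎

### B.2. Proof for Lemma 6.2

At most $n\rho_n$ words have $f_j\ge1/n$. The number of documents containing any other word has mean at most $n\rho_n$. The rank is at most the sum of these two counts, so Chernoff's bound over clusters gives the first claim.

For the second, keep one document from each cluster. These $G\ge n/\bar n$ documents are i.i.d. Remove column $k$ and let $\mathcal C_k$ be their core at level $h'=c_3h$, with $c_3$ chosen below. The set $\mathcal C_k$ does not depend on column $k$.

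Note that $n\rho_n\ge1$. With probability at least $1-Cn^{-5}$, the other columns satisfy three conditions:

- their rank is at most $Cn\rho_n\log n$;
- their total sum of squares is at most $n^7$;
- at least $\theta G/2$ documents meet the variance bound in the definition of regularity.

By Lemma 6.1, $\mathcal C_k$ then omits at most $(C/c_3)n\rho_n\log^{10}n\le\theta G/4$ documents.

On $\mathcal C_k$, let $v$ be column $k$, let $P$ be the projection onto the other columns, and put $u=(I-P)v$. Given the other columns, the entries of $v$ are independent and bounded. Hence, conditionally,
$$\mathrm E\|u\|^2\ge\sum_i(1-P_{ii})\operatorname{Var}(v_i)\ge\kappa G\pi_k/8.$$
The function $v\mapsto\|u\|$ is convex and 1-Lipschitz. Fact 2 gives $\|u\|^2\ge cn\pi_k$, and Chernoff's bound gives $\|v\|^2\le Cn\pi_k$. Each holds with probability at least $1-Cn^{-5}$, with constants not depending on $c_3$.

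With column $k$ restored, the leverage of document $i$ in $\mathcal C_k$ is
$$P_{ii}+\frac{u_i^2}{\|u\|^2}\le h'+\frac{2\kappa^{-2}+2h'\|v\|^2}{\|u\|^2}\le Ch'+\frac C{n\pi_k}.$$
This is at most $h$ if $c_3$ is small and $n\pi_kh$ is large. Then $\mathcal C_k$ is balanced and so lies in $\mathcal C$. Therefore $b'Qb\ge b_k^2\|u\|^2$ for all $b$, and $s_k\le1/\|u\|$. ∎

### B.3. Proof for Theorem 6.1

The first bound is part 1 of Proposition A.1.

Write $p_i=\Lambda(X_i'\beta)$ and $\varepsilon_i=Y_i-p_i$. Let $e$ be the vector of fitted minus true indices. It lies in the $V$-dimensional column space of the design. The true index is feasible, so strong convexity gives $\Lambda'(B)\|e\|^2/2\le\varepsilon'e$.

For fixed $u$, Hoeffding's inequality over clusters shows that $\varepsilon'u$ has sub-Gaussian norm at most $C\|u\|$. By Fact 3 on the unit ball of the column space, $\|e\|\le C\sqrt{V+x}$ with probability at least $1-2e^{-x}$.

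Let $d(u)_i=\Lambda(X_i'\beta+u_i)-p_i$, which is a Lipschitz map with $d(0)=0$. Fact 3 on the ball of radius $C\sqrt{V+x}$ gives $|\varepsilon'd(e)|\le C(V+x)$, outside a further event of probability $2e^{-x}$. The result follows from the identity
$$n(\hat S-\bar S)=\sum_i(1-2p_i)\varepsilon_i-2\varepsilon'd(e)+\|d(e)\|^2.\qquad∎$$

## Appendix C. Proofs for Results in Section 5

### C.1. Proof for Theorem 5.1

Write $\hat\alpha_k-\alpha_k=(\hat\beta_k-\beta_k)\hat S+\beta_k(\hat S-S)$, and note that $|\hat S|\le1$. By Hoeffding's inequality, $|\bar S-S|\le C\sqrt{x/n}$ with probability at least $1-2e^{-x}$.

Regularity implies that two possible documents differ only in the count of word $k$. Hence $|\beta_k|\le2B$. Theorem 6.1 and Lemma 6.2 now give both bounds.

Finally, $\sum_j\pi_j\le\mathrm E\|X\|^2\le n$. So at most $n^2$ words qualify, and a union bound gives the last claim. ∎

### C.2. Proof for Theorem 5.2, Part 1

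We use Le Cam's method. Suppose that under two priors the laws of the data are within total variation $\eta$ and the targets are at least $2d$ apart. Then every estimator has error at least $d$ with probability at least $(1-\eta)/2$ under some member of the class.

**Step 1: The parametric term.** Let a document consist of word $k$ with probability $\pi$ and be empty otherwise. Compare $\beta_k=0$ with $\beta_k=(n\pi)^{-1/2}/2$. The Kullback–Leibler divergence is at most $1/32$, so the total variation is at most $1/8$. The APEs differ by at least $c(n\pi)^{-1/2}$.

It remains to prove the bound $c\rho_n$ when $\rho_n\ge n^{-1/2}$.

**Step 2: The design.** Put $N=\lfloor n\rho_n/24\rfloor$, which tends to infinity. From the words other than $k$, form greedily $8N$ disjoint finite bundles, each with $\sum_j\min(f_j,1/n)\in[1/n,2/n]$.

A bundle can act as a single word of frequency at most $1/n$. Its members share a coefficient, and each occurrence is assigned to a member with probability proportional to $\min(f_j,1/n)$. This respects Assumption 5.2 and adds no information. We therefore call the bundles words. Split them into four *summand* groups and four *carry* groups, each of size $N$. Number the carry groups $0,\dots,3$.

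Let $q=\lfloor N^{3/2}\rfloor$. Give each summand word an independent uniform label $\lambda_j\in\{0,\dots,q-1\}$. A *quadruple* $d$ has one word from each summand group, and $\lambda(d)$ is the sum of its labels. Call $d$ *allowed* if
$$\lambda(d)=\chi_d+q\,c_d\quad\text{for some }\chi_d\in\{-1,1\},\ c_d\in\{0,1,2,3\}.$$
Equivalently, $\lambda(d)\equiv\pm1$ modulo $q$.

Let $K$ count the allowed quadruples, and let $K_j$ count those containing word $j$. Their means are $2N^4/q$ and $2N^3/q$. The sums of two distinct quadruples are independent modulo $q$, so the variances are at most the means. By Chebyshev's inequality, the event
$$\mathcal E=\{|K/\mathrm EK-1|\le N^{-9/8},\ K_j\le2\mathrm EK_j\text{ for all }j\}$$
has probability $1-o(1)$. Both priors draw the labels conditionally on $\mathcal E$.

With probability $\mu=N/(200n)$, a document is *special*. It then consists of a uniform allowed quadruple $d$ and a uniform word from carry group $c_d$. Otherwise it is *plain*: it consists of word $k$ with probability $\pi/(1-\mu)$ and is empty otherwise. Every summand or carry word has frequency at most $3\mu/N\le1/n$. Word $k$ is regular with $\theta=1-\mu$.

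Both priors set $\beta_k=1$. Under the first, all other coefficients vanish. Under the second, summand word $j$ has coefficient $\lambda_j$, and words in carry group $c$ have coefficient $-qc$. A special document thus has index $0$ under the first prior and $\chi_d$ under the second. The two values of $\alpha_k$ differ by $\mu\{\Lambda'(0)-\Lambda'(1)\}\ge c\rho_n$.

Condition on the positions and the number $\nu$ of special documents. With probability $1-o(1)$, $\nu\le N/100$. Let $\mathcal D$ be the list of their quadruples. We show that the signs $(\chi_d)$ are nearly uniform given $\mathcal D$ and the carries $(c_d)$.

**Step 3: The sample is a forest.** Join each special document to its four summand words. On $\mathcal E$ we have $K^{-\ell}=(1+o(1))(q/2N^4)^\ell$, uniformly in $\ell\le\nu$.

Suppose that each of $d_1,\dots,d_\ell$ has a word absent from the others. Their sums are then independent and uniform modulo $q$ before conditioning on $\mathcal E$. So $\ell$ given special documents equal these quadruples with probability at most $2N^{-4\ell}$.

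Two special documents have the same quadruple with probability $O(\nu^2q/N^4)=o(1)$. If this does not happen, the documents on a shortest cycle have the property above. For two documents this is because they differ. For more, any additional shared word would give a shorter cycle.

At most $4^\ell N^{3\ell}$ sequences of $\ell$ quadruples form a cycle. Hence the graph has a cycle with probability at most
$$2\sum_{\ell\ge2}(4\nu/N)^\ell+o(1)\le0.004.$$

**Step 4: The signs are hidden.** In a forest, order the documents of each component so that every document after the first shares exactly one word with its predecessors. Each document then brings a new word, for which its equation can be solved. This has two consequences.

- For any signs, the congruences $\lambda(d)\equiv\chi_d$ have exactly $q^{4N-\nu}$ solutions.
- The equations $u(d)=\chi_d$ have an integer solution $u$ in which at most one new word per document is nonzero. That entry is at most the number of documents in its component in absolute value.

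Define a law $\mathrm P^*$ as follows. The quadruples and the signs are independent and uniform. If $\mathcal D$ is a forest, $\lambda$ is uniform among the solutions of the congruences. Otherwise labels and carries are assigned arbitrarily.

On forests, $\mathrm P^*$ gives each consistent triple $(\lambda,\mathcal D,\chi)$ the mass $q^{-4N}(q/2N^4)^\nu$. The true mass is at most $1+o(1)$ times this. So the two laws are within total variation $0.004+o(1)$. Under $\mathrm P^*$, the count in Step 3 bounds the probability of a cycle by $0.002$.

On a forest we can generate $\lambda$ as $\lambda^0+u$ modulo $q$. Here $\lambda^0$ is uniform on the solutions of $\lambda^0(d)\equiv0$ and is independent of the signs. Each $\lambda^0_j$ is uniform, because adding one to all labels of one group and subtracting one from all labels of another preserves these congruences.

Thus some $\lambda_j^0+u_j$ leaves $\{0,\dots,q-1\}$ with probability at most
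$$\frac1q\,\mathrm E^*\sum_j|u_j|\le\frac\nu q\sum_{\ell\ge0}(4\nu/N)^\ell=o(1).$$
The inequality bounds the size of a component by counting paths. Outside this event $c_d=\lambda^0(d)/q$, which does not involve the signs.

So, up to total variation $0.01$, the signs are uniform and independent of the quadruples and carries. In that case the special outcomes are independent fair coins under both priors, since $\Lambda(1)+\Lambda(-1)=1$. Plain documents have the same law under both. The laws of the data are therefore within total variation $0.02+o(1)$. ∎

### C.3. Proof for Theorem 5.2, Part 2

**Step 1: The design.** We may assume $\epsilon<1$. Put $N=\lceil n^{(1+\epsilon)/a}\rceil$ and $\mu=N(2N+1)^{-a}$. Split words $2,\dots,2N+1$ into $N$ left and $N$ right words.

With probability $\mu$, a document consists of a uniform left word and an independent uniform right word. Otherwise it is plain as in Appendix C.2, with $k=1$, $\pi=1/2$ and $\beta_1=1$. This law has the stated properties.

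Draw the left coefficients independently from a density $F$ on $[-1,1]$. Draw the right coefficients independently and uniformly on $[-1,1]$. Up to a constant that does not depend on $F$,
$$\alpha_1=\mu\{\Sigma(F)+o_{\mathrm P}(1)\},\qquad\Sigma(F)=\int\phi F,\qquad\phi(b)=\frac{\Lambda(b+1)-\Lambda(b-1)}2.$$

View the two-word documents as edges of a bipartite graph. Its mean degree is $\eta=n\mu/N\le n^{-\epsilon}$. The expected number of cycles, including double edges, is at most $\sum_{\ell\ge1}\eta^{2\ell}=o(1)$. With $\ell_0=\lceil2/\epsilon\rceil$, the expected number of subtrees with $\ell_0+1$ edges is $O(N\eta^{\ell_0+1})=o(1)$.

So with probability $1-o(1)$, every component is a tree with at most $\ell_0$ edges. Given such a graph, the law of the binary outcomes is determined by their product moments. These depend on $F$ only through the finitely many numbers
$$t_{\mathcal T}(F)=\mathrm E\prod_{(j,j')\in\mathcal T}\Lambda(\beta_j+\beta_{j'}),$$
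where $\mathcal T$ ranges over bipartite trees with at most $\ell_0$ edges.

Since $\mu\,n^{(1-1/a)+\epsilon}\to\infty$, it suffices to find $F_0$ and $F_1$, not depending on $n$, with the same $t_{\mathcal T}$ and different $\Sigma$.

**Step 2: Trees do not determine $\Sigma$.** Let $F$ range over positive continuous densities. The derivative of $t_{\mathcal T}$ in a continuous direction $u$ with $\int u=0$ is $\int\phi_{\mathcal T}u$. Here $\phi_{\mathcal T}(b)$ is a sum, over left vertices, of the expectation given that the vertex has coefficient $b$. Each term is a product of at most $\ell_0$ functions of the form
$$b\mapsto\frac12\int_{-1}^1\Lambda(b+b')\,\psi(b')\,db',\qquad0\le\psi\le1.$$

These functions and $\phi$ are holomorphic in the strip $|\operatorname{Im}b|<\pi$, and $\Lambda$ has a simple pole at $\mathrm i\pi$. Take $b=1+\mathrm i(\pi-y)$ and let $y\downarrow0$. Each integral is $O(\log(1/y))$, so each $\phi_{\mathcal T}$ is $O(\log^{\ell_0}(1/y))$. In contrast, $|\phi(b)|\asymp1/y$. By the identity theorem, $\phi$ is not a linear combination of $1$ and the $\phi_{\mathcal T}$ on $[-1,1]$.

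Choose $F_0$ at which the derivative of $(t_{\mathcal T})_{\mathcal T}$ has its largest rank $d$. Choose directions $u_1,\dots,u_d$ that attain this rank. Let $u_0\ne0$ be the $L^2[-1,1]$ residual of $\phi$ on $1$ and the $\phi_{\mathcal T}$.

On the family $F_0+\sum_{j=0}^dz_ju_j$, the polynomial map $(t_{\mathcal T})$ has constant rank $d$ near $z=0$. By the constant rank theorem, its level set through $F_0$ is locally a curve tangent to $u_0$. Along that curve $\Sigma$ has derivative $\int\phi u_0=\int u_0^2>0$ at $F_0$. A nearby point of the curve serves as $F_1$. ∎

### C.4. Proof for Theorem 5.3

**Step 1: The corpus.** Note that $\log^2n\le t\le2\log^9n$. Let $J=\lfloor(8n/\kappa t)^{1/a}\rfloor$ and $D=n\operatorname{diag}(\pi_1,\dots,\pi_J)$. Words $j>J$ have $n\pi_j<t/8$, and words $j\le J$ have $n\pi_j\ge ct$. With probability at least $1-Cn^{-5}$:

- (a) $n\pi_j/2\le N_j\le2n\pi_j$ whenever $n\pi_j\ge t/8$;
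- (b) every word with $n\pi_j<t/8$ is rare;
- (c) the documents that use only words $1,\dots,J$ have Gram matrix at least $(\kappa/2)D$;
- (d) at most $Cn^{1/a}$ distinct words occur.

Claim (a) is Chernoff's bound. For (b), sum $\mathrm P(N_j\ge t)\le(en\pi_j/t)^{t/\bar n}\le Cn\pi_je^{-ct}$ over these words. Claim (c) follows from Fact 1, since after scaling by $D^{-1/2}$ each cluster contributes a matrix of norm at most $C/t$. For (d), Chernoff's bound shows that at most $Cn^{1/a}$ documents contain a word of rank above $n^{1/a}$, and each has at most $L$ words.

Assume (a)–(d). A vector $z$ of at most $L$ tokens from words $1,\dots,J$ has $(2/\kappa)z'D^{-1}z\le C/t\le h$. So the documents in (c) form a balanced set and lie in the core. It follows that $Q\succeq(\kappa/2)D$, with $D$ padded by zeros. Also $I_0\subset\mathcal C$, every $Z_i$ has $s(Z_i)^2\le h$, and $s_k^2\le C/(n\pi_k)$ for $k\le J$. Condition 3 gives $|Z_i'\beta|\le B$.

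Every word with $2t\le n\pi_j\le(t\log n)/2$ is a donor, so there are at least $c(n/t)^{1/a}$ donors. By (d) there are at most $Ctn^{1/a}$ replacements. At each replacement at most $L$ donors are unavailable. So the least-used rule uses no donor more than $Ct^2$ times.

Words with $j\le n^{1/a}(\log n)^{-11}$ have $N_j\ge c\log^{11}n>t\log n$. Thus all rare words and all donors have i.i.d. coefficients.

**Step 2: The error from replacement.** Let $I_1$ be the set of altered documents, and put
$$W=\sum_{i\in I_1}\{\Lambda'(Z_i'\beta)-\Lambda'(X_i'\beta)\}.$$
Condition on the documents and on the coefficients of words that are neither rare nor donors. Within a document, distinct rare words receive distinct donors that were absent from it. Hence $Z_i'\beta$ and $X_i'\beta$ have the same law, and $W$ has mean zero.

The variable $W$ depends on at most $Cn^{1/a}$ independent coefficients. Each enters at most $t\log n+Ct^2\le Ct^2$ bounded terms. By the bounded differences inequality, with probability at least $1-2n^{-5}$,
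$$|W|\le Ct^2\sqrt{n^{1/a}\log n}\le n^{1/2-c}.$$
The last inequality uses $a>1$.

**Step 3: The error from estimation.** Condition on the documents and $\beta$. Let $T_0$ and $T_1$ be the targets of the second kind in Appendix A with $I=I_0$ and $I=I_1$. Since $I_0\subset\mathcal C$, we may take $s(T_0)\le\sqrt n$.

The $Z_i$ contain only non-rare words. For these, (a) and (b) give $N_j+Ct^2\le Ct\,n\pi_j$. By the Cauchy–Schwarz inequality, with the diagonal restricted to non-rare words,
$$\sum_{I_1}Z_iZ_i'\preceq L^2\operatorname{diag}(N_j+Ct^2)\preceq CtQ.$$
So we may take $s(T_1)\le Ctn^{1/(2a)}$. By Proposition A.1 and Step 2, with probability at least $1-Cn^{-5}$,
$$\tilde S-\bar S=n^{-1}\{\hat T_0-T_0(\beta)\}+O(n^{-1/2-c}).\tag{C.1}$$

Now apply Proposition A.1 to $T_0$ and to $b\mapsto b_k$, and apply Hoeffding's inequality to $\bar S-S$. With probability at least $1-Ce^{-x}$, we get $|\tilde S-S|\le C\sqrt{x/n}$ and $|\hat\beta_k-\beta_k|\le C\sqrt{x/(n\pi_k)}$. Since $|\tilde S|\le1$ and $|\beta_k|\le B$, the theorem follows. ∎

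### C.5. Proof for Theorem 5.4

Part 1 follows from part 2 of Proposition A.1, a union bound and Corollary A.1.

For part 2, the exceptional set is where (a)–(d) or the bound on $W$ fail. Write
$$\tilde\alpha_k-\bar\alpha_k=\bar S(\hat\beta_k-\beta_k)+\beta_k(\tilde S-\bar S)+(\hat\beta_k-\beta_k)(\tilde S-\bar S),$$
and note that $v_k=\bar Se_k+\beta_k\nabla T_0/n$. By (C.1) and Proposition A.1, with probability at least $1-C/n$, for all words considered,
$$\tilde\alpha_k-\bar\alpha_k=\sum_g\varphi_g(v_k)+O\big((n\pi_k)^{-1/2}\sqrt h\log n\big).$$
With probability at least $1-C/n$ we also have $\max_{\mathcal C}|X_i'(\hat\beta-\beta)|\le C\delta$ and hence
$$s(\hat v_k-v_k)\le|\tilde S-\bar S|s_k+Cn^{-1/2}(|\hat\beta_k-\beta_k|+\delta)\le C\delta(n\pi_k)^{-1/2}.$$
Finally, $s(v_k)\le C(n\pi_k)^{-1/2}\le C\sigma(v_k)$. Corollary A.1 applies. ∎

## Appendix D. Technical Lemmas

Besides the inequalities of Chernoff, Hoeffding, McDiarmid and Efron–Stein, we use four published results.

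**Fact 1** (Tropp, 2012). Let $A$ be a sum of independent symmetric $d\times d$ matrices $A_g$, each of norm at most $\varrho$.

- If $A_g\succeq0$ and $\mathrm EA\preceq\mu I$, then $\mathrm P(\|A\|>2\mu)\le de^{-\mu/3\varrho}$.
- If $A_g\succeq0$ and $\mathrm EA\succeq\mu I$, then $\mathrm P(\lambda_{\min}(A)<\mu/2)\le de^{-\mu/8\varrho}$.
- If $\mathrm EA_g=0$ and $\|\sum_g\mathrm EA_g^2\|\le\sigma^2$, then $\mathrm P(\|A\|>C\sigma\sqrt x+C\varrho x)\le2de^{-x}$.

**Fact 2** (Talagrand's inequality; Boucheron, Lugosi and Massart, 2013, Theorem 7.12). A convex 1-Lipschitz function of independent variables in $[0,1]$ differs from its median by more than $u$ with probability at most $4e^{-u^2/4}$.

**Fact 3** (Dudley's bound; Vershynin, 2018, Theorem 8.1.6). Let a continuous process on a ball of radius $\varrho$ in $\mathbb R^d$ vanish at the center and have increments of sub-Gaussian norm at most $\|u-u'\|$. With probability at least $1-2e^{-x}$, its absolute value is everywhere at most $C\varrho\sqrt{d+x}$.

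**Fact 4** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1; 2015, Theorems 2 and 3). Consider a sum of $G$ independent centered vectors in $\mathbb R^p$, $p\ge3$, whose entries are bounded by $\varrho$. If every coordinate of the sum has variance one, its probabilities of rectangles are within $C(\varrho^2\log^7(pG))^{1/6}$ of those of the matching Gaussian vector.

The maximum of a centered Gaussian vector with unit variances falls in any interval of length $\eta$ with probability at most $C\eta\sqrt{\log p}$. Changing the correlations by at most $\eta$ changes its distribution function by at most $C\eta^{1/3}\max\{1,\log(p/\eta)\}^{2/3}$.

The last lemma is a routine use of the entropy method.

**Lemma D.1.** *Let $f$ be a complex function of $G\le n$ independent variables, with $|f|\le K$. Suppose that for all $w$ in an event of probability at least $1-\eta$, and all $w^g$ that differ from $w$ only in coordinate $g$,*
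$$\sum_g|f(w^g)-f(w)|^2\le v.$$
*If $x\ge1$, $n\eta\le e^{-7x}$ and $4nK^2\eta\le v$, then $\mathrm P(|f-\mathrm Ef|>9\sqrt{vx})\le4e^{-x}$.*

*Proof.* Take $v=1$, and first let $f$ be real with median $m_f$. The Efron–Stein inequality gives $\operatorname{Var}f\le1$, so $|\mathrm Ef-m_f|\le1$.

Put $F=\min\{(f-m_f)_+,4\sqrt x\}$. Its squared increments sum to at most $1$ on the given event, and to at most $16nx$ everywhere. For $0<\lambda\le\sqrt x$, the modified logarithmic Sobolev inequality (Boucheron, Lugosi and Massart, 2013, Theorem 6.6) gives
$$\operatorname{Ent}(e^{\lambda F})\le\frac{\lambda^2}2\big(\mathrm Ee^{\lambda F}+16nx\,\eta\,e^{4x}\big)\le\lambda^2\,\mathrm Ee^{\lambda F}.$$
Herbst's argument yields $\log\mathrm Ee^{\lambda(F-\mathrm EF)}\le\lambda^2$. In particular $\operatorname{Var}F\le2$. Since $\mathrm P(F=0)\ge1/2$, it follows that $\mathrm EF\le2$.

Taking $\lambda=\sqrt x$ gives $\mathrm P(F\ge4\sqrt x)\le e^{-x}$. The same holds for $-f$, so $|f-\mathrm Ef|\le5\sqrt x$ with probability at least $1-2e^{-x}$. For complex $f$, apply this to the real and imaginary parts. ∎
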